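# Rapid Boundary Stabilization of Rectangular Kirchhoff Plates in Three-Dimensional Supersonic Potential Flow, with the Minimal Control Time for a Periodic Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by flutter suppression beyond the range of piston theory, we study a rectangular Kirchhoff plate coupled to linearized three-dimensional potential flow. The plate has no structural damping, is hinged on three edges, and is actuated by deflection and moment on its trailing edge. For every Mach number $U>1$, we construct an infinite-dimensional controller that uses measurements on the leading and trailing edges only and makes the plate energy decay at any prescribed exponential rate. No mode is truncated, and the result covers an isolated panel, whose spanwise modes are coupled by the flow. For a spanwise-periodic plate of chord $\ell$, with unit sound speed, we then show that the infimum of the times in which all finite-energy states can be brought to rest is $\ell/(U-1)+\ell/U$. Every finite modal truncation gives $\ell/(U-1)$ instead. Between these two times, we determine the exact exponential growth rate of the control cost in the mode number.

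**Index Terms.** Boundary control; flow–plate interaction; supersonic flutter; output feedback; minimal control time.

## I. Introduction

### A. Motivation

Huang and Wang [1] use backstepping to stabilize a shear-deformable plate at an assignable rate, with actuators on the downstream edge and sensors on the upstream edge. Their result rests on two approximations. The pressure is given by piston theory, a local law intended for high Mach numbers, and only finitely many spanwise modes are kept.

In potential flow, the pressure is nonlocal in space and time, and the equations of an isolated panel do not separate into modes. One feature of backstepping survives: above Mach one, the pressure is a Volterra operator in the streamwise variable. We use this to remove both approximations for the thin-plate model of panel flutter.

### B. Plates in potential flow

The flow–plate system is surveyed in [2]. Chueshov, Lasiecka and Webster proved supersonic well-posedness [3] and the existence of a finite-dimensional attractor for the nonlinear plate [4]. An attractor does not exclude flutter. Convergence to equilibria was proved for subsonic flow with interior damping [5], [6]. We know of no earlier boundary stabilization or null controllability theorem for a two-dimensional plate in three-dimensional supersonic potential flow.

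### C. Boundary control with memory

In vacuum, a hinged rectangular plate is exactly controllable from a strip [7], hence stabilizable at any rate [8]. Memory can prevent control to rest unless the control region moves [9]. Here the stream transports the memory relative to a fixed actuator.

We borrow domain extension [10], spectral splitting [11], the absorption of Volterra terms by a monotone Carleman weight [12], linear weights [13], and the reverse-flow identity [14]. Cutting off boundary traces and solving sideways goes back to Littman and Markus [15]. We modify that cutoff to obtain bounds uniform in the mode number. A different loss of transverse regularity, for waves on a cylinder, is studied in [16].

### D. Main Contribution

The plant is a linear rectangular Kirchhoff plate, hinged on three edges, at a fixed Mach number $U>1$. It differs from the structure in [1], which includes shear and has a free upstream edge.

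1) Boundary output feedback achieves every decay rate in the energy norm, for both an isolated panel and a periodic span (Theorem 3). No smallness of the aerodynamic coupling is needed.

2) For a periodic span, the minimal time for control to rest is $\ell/(U-1)+\ell/U$ (Theorem 4). The second term is a two-dimensional effect that no modal truncation detects.

3) For the same configuration, Theorem 4 gives the exact exponential rate of the modal cost for times between $\ell/(U-1)$ and the minimal time.

### E. Notation

- $X=(x,y)$, and $\nabla,\Delta$ act in $X$. The $L^2$ norm is $\|\cdot\|$, and $a_-=\max(-a,0)$.
- $\omega=(\cos\theta,\sin\theta)$, and $\langle\cdot\rangle$ is the mean over $\theta$.
- $f[Z_1,Z_2]$ is the divided difference, equal to $f'(Z_1)$ if $Z_1=Z_2$.
- "Gevrey" means Gevrey of order $4/3$.
- Positive constants $C,\kappa$ may change between lines. They are independent of the spanwise wavenumber $\eta$ unless written $C_\eta$.

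## II. Modeling

### A. Aerodynamic forces

Choose units in which the sound speed and the ratio of bending stiffness to areal mass equal one. The plate occupies $\Omega=(0,\ell)\times(0,L)$ in the plane $z=0$. Set
$$c=U-1>0,\qquad D=\partial_t+U\partial_x,\qquad r_*=2\ell/c .$$
The deflection $w$ is extended to a function $\tilde w$ on the plane in one of two ways.

- **Isolated panel:** $\tilde w=0$ outside $\Omega$.
- **Periodic span:** $\tilde w$ is odd and $2L$-periodic in $y$, and vanishes for $x\notin[0,\ell]$.

The potential is the retarded solution of
$$D^2\phi=\Delta\phi+\phi_{zz}\quad(z>0),\qquad \phi_z|_{z=0}=D\tilde w,$$
and the pressure is $p=-\rho D\phi|_{z=0}$. We allow every real $\rho\ne0$. The physical sign is positive, and the negative sign gives the anti-damping of [1].

In the frame of the gas, after Fourier transformation in $X$, the trace $-\phi|_{z=0}$ is the time convolution of $\tilde w_t$ with $J_0(|\xi|t)=\langle e^{-it\omega\cdot\xi}\rangle$. Differentiation gives the known formula (compare [4, Theorem 2.3])
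$$p=\rho(Dw+q[w]),\qquad q[w](t,X)=\int_0^\infty\big\langle(\omega\cdot\nabla)^2\tilde w(t-r,X-rv)\big\rangle\,dr,\tag{1}$$
where $v=(U,0)+\omega$. Dropping $q$ gives piston theory.

Since $v_1\ge c$, the pressure at a point depends only on the deflection upstream. On a plate of chord at most $2\ell$, only lags $r\le r_*$ contribute.

**Lemma 1.** Let $O=(x_0,x_1)\times(0,L)$ with $x_1\le\infty$. Let $w(t)\in H^2(O)$ vanish on the union $\Gamma_e$ of the leading and side edges. Then $q=q_{\rm in}+q_{\rm ed}$ in $O$, where $q_{\rm in}$ is (1) with piecewise derivatives, and
$$\|q_{\rm ed}(t)\|^2\le C\int_0^\infty\|\partial_\nu w(t-r)\|^2_{L^2(\Gamma_e)}dr,\qquad \|q(t)\|^2\le C\int_0^\infty(1+r)^2\|w(t-r)\|_{H^2}^2dr .$$

*Proof.* The singular part of $(\omega\cdot\nabla)^2\tilde w$ on an edge is $-(\omega\cdot\nu)^2\partial_\nu w$ times arclength. For a periodic span the side terms are absent.

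For almost every $\theta$, the map $(r,X')\mapsto X'+rv$, with $X'$ on one edge, is injective and has Jacobian $|v\cdot\nu|$. That edge therefore contributes a function whose squared norm is at most
$$C\,\frac{(\omega\cdot\nu)^4}{|v\cdot\nu|}\int_0^\infty\|\partial_\nu w(t-r)\|^2dr .$$
The ratio is bounded, because $|v\cdot\nu|\ge c$ on the leading edge and $v\cdot\nu=\omega\cdot\nu$ on the sides. The trace theorem, with the Minkowski and Cauchy–Schwarz inequalities for $q_{\rm in}$, gives the second bound. ∎

### B. Equations of motion and boundary conditions

The plant is
$$w_{tt}+\Delta^2w+\rho(w_t+Uw_x+q[w])=0\quad\text{in }\Omega,\tag{2}$$
$$w=\Delta w=0\ \text{ on }\Gamma_e,\qquad w(t,\ell,y)=u_1,\quad w_{xx}(t,\ell,y)=u_2 .\tag{3}$$
Let $\mathcal V=\{w\in H^2(\Omega):w|_{\Gamma_e}=0\}$. A *state* consists of a deflection, a velocity and a deflection history:
$$(w_0,w_1,h)\in\mathcal V\times L^2(\Omega)\times L^2(-r_*,0;\mathcal V).$$
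A *trajectory* is a function $w\in C([0,\infty);\mathcal V)\cap C^1([0,\infty);L^2)$ with these data that satisfies (2) and the hinged conditions weakly.

By (2), each sine coefficient of a trajectory belongs to $H^4(0,\ell;H^{-2}_{\rm loc})$. The traces of $w,\dots,w_{xxx}$ at $x=0,\ell$ therefore exist as distributions in time, and in particular define $u_1,u_2$. The state and the inputs determine the trajectory, by Lemma 1 and Gronwall's inequality for the fully hinged problem.

## III. Controller Design

### A. A virtual flap

Let $O_c=(0,2\ell)\times(0,L)$, $O_o=(-\ell,2\ell)\times(0,L)$ and $\chi=1_{x<\ell}$. On either rectangle $O$, consider the fully hinged system
$$W_{tt}+\Delta^2W+\rho W_t+\rho\chi(UW_x+q[W])=(1-\chi)f.\tag{4}$$
On $O_c$, the restriction of $W$ to $\Omega$ is a trajectory of the plant. The part $x>\ell$ is a flap simulated in the controller. It receives the measured traces $w_x,w_{xxx}$ at $x=\ell$ and returns $u_1=W$ and $u_2=W_{xx}$ there. Matching these four traces is equivalent to (4) holding across $x=\ell$.

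Put $V(O)=H^2(O)\cap H_0^1(O)$ and $Y=W_t+\rho W/2$, and let $h$ be the history of $W$. The state $\mathbf X=(W,Y,h)$ lies in
$$\mathcal H(O)=V(O)\times L^2(O)\times L^2(-r_*,0;V(O)).$$
Equation (4) reads $\dot{\mathbf X}=\mathcal A\mathbf X+\mathcal Bf$ with $\mathcal B$ bounded. By Lemma 1, $\mathcal A$ is a bounded perturbation of the generator of a vacuum plate with its history, so it generates a semigroup. We write $\mathcal A_c,\mathcal A_o$ for the two rectangles. On $O_o$, define the bounded output $\mathcal C\mathbf X=(W,Y)|_{x<0}\in L^2\times L^2$.

### B. Unique continuation and spectral reduction

Let $\mathcal D(O)=\{W\in V(O):\Delta W\in V(O)\}$ and $q_sW=q[e^{st}W](0)$.

**Lemma 2.** Let $O$ be $O_c$ or $O_o$, and let $s\in\mathbb C$ and $\mu\in L^\infty(O)$. If $W\in\mathcal D(O)$ vanishes on a strip along the upstream edge and
$$(s^2+\rho s+\Delta^2)W+\mu(UW_x+q_sW)=0,$$
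then $W=0$.

**Lemma 3.** For every $\Lambda>0$ there are bounded operators $\mathcal K_0,\mathcal L_0$ such that the semigroups generated by $\mathcal A_c+\mathcal B\mathcal K_0$ and $\mathcal A_o-\mathcal L_0\mathcal C$ have essential growth bound at most $-\Lambda$.

The proofs are in Appendices A and B.

### C. State feedback

**Theorem 1.** Let $U>1$ and $\rho\ne0$, in either configuration. For every $\lambda>0$ there is a bounded $\mathcal K$ such that $\|e^{t(\mathcal A_c+\mathcal B\mathcal K)}\|\le Ce^{-\lambda t}$.

*Proof.* We first show that
$$\operatorname{ran}(s-\mathcal A_c)+\operatorname{ran}\mathcal B=\mathcal H(O_c)\qquad(s\in\mathbb C).\tag{5}$$
Define
$$\mathcal T_s=s^2+\rho s+\Delta^2+\rho(U\partial_x+q_s):\mathcal D(O_c)\to L^2(O_c).$$
After eliminating $Y$ and $h$, it suffices to prove that $\operatorname{ran}\mathcal T_s+L^2(\{x>\ell\})=L^2(O_c)$. The operator $\mathcal T_s$ is a compact perturbation of the isomorphism $\Delta^2$. It is thus Fredholm of index zero, and the sum is closed.

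Let $J$ be reflection through the center of $O_c$. For $W,\varphi\in\mathcal D(O_c)$,
$$\int_{O_c}(q_sW)\varphi=-\int_0^{r_*}e^{-sr}\Big\langle\int(\omega\cdot\nabla\tilde W)(X-rv)\,(\omega\cdot\nabla\tilde\varphi)(X)\,dX\Big\rangle dr.$$
For a periodic span, the inner integral is half the integral over a period. Substituting $X\mapsto JX+rv$ gives the reverse-flow identity
$$\int(\mathcal T_sW)\varphi=\int W\,J\mathcal T_sJ\varphi .$$
The annihilator of $\operatorname{ran}\mathcal T_s$ therefore contains $J\ker\mathcal T_s$, and the two are equal because the index is zero. If an element $\varphi$ of this space vanishes on the flap, then $J\varphi\in\ker\mathcal T_s$ vanishes for $x<\ell$. Lemma 2 gives $\varphi=0$, which proves (5).

Apply Lemma 3 with $\Lambda=\lambda+2$. By the splitting theorem for quasi-compact semigroups [17, Theorem V.3.1], the space is the direct sum of a finite-dimensional invariant subspace and an invariant subspace with decay $e^{-(\lambda+1)t}$.

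Identity (5) is unchanged by the feedback $\mathcal K_0$. Its projection is the Hautus controllability test for the finite-dimensional part. Place those poles to the left of $-\lambda-1$ by a real feedback of that part. The closed loop is triangular and has the stated decay. ∎

## IV. Observer Design

### A. Observer structure

The leading-edge measurements are $m_1=w_x(t,0,y)$ and $m_2=w_{xxx}(t,0,y)$. Let $\mathbf X^0$ be the extension by zero of $\mathbf X$ from $O_c$ to $O_o$. Its pressure vanishes for $x<0$, because the flow is supersonic. It therefore solves (4) on $O_o$, in distributions, with the additional force
$$g=m_1\,\delta''(x)+(m_2+2\partial_y^2m_1)\,\delta(x).$$
Also, $\mathcal C\mathbf X^0=0$. We take the observer
$$\dot{\hat{\mathbf X}}=\mathcal A_o\hat{\mathbf X}+\mathcal Bf+(0,g,0)-\mathcal L\mathcal C\hat{\mathbf X}.\tag{6}$$
This is a transmission problem in which $\hat W_x$ and $\hat W_{xxx}$ jump by $m_1$ and $m_2$ at $x=0$. Its solutions are taken in the class $\mathbf X^0+C([0,\infty);\mathcal H(O_o))$. The error $\mathbf e=\hat{\mathbf X}-\mathbf X^0$ satisfies
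$$\dot{\mathbf e}=(\mathcal A_o-\mathcal L\mathcal C)\mathbf e .\tag{7}$$

### B. Convergence

**Theorem 2.** Under the assumptions of Theorem 1, for every $\lambda>0$ there is a bounded $\mathcal L$ such that $\|\mathbf e(t)\|_{\mathcal H}\le Ce^{-\lambda t}\|\mathbf e(0)\|_{\mathcal H}$ for all $\mathbf e(0)\in\mathcal H(O_o)$.

*Proof.* An eigenvector of $\mathcal A_o-\mathcal L_0\mathcal C$ in $\ker\mathcal C$ would be an eigenvector of $\mathcal A_o$ with $W=0$ for $x<0$. Lemma 2 with $\mu=\rho\chi$ excludes this. The finite-dimensional part obtained from Lemma 3 is thus observable. Place its poles by an output injection with range in that part, and conclude as in Theorem 1. ∎

## V. Output-Feedback Control

Fix a smooth $\zeta_0$ supported in $(-\ell,\ell)$ with $\zeta_0(0)=1$. Define, componentwise,
$$(\mathcal Ru)(x,y)=u(x,y)-\zeta_0(x)u(-x,y)\qquad(x>0).$$
Then $\mathcal R:\mathcal H(O_o)\to\mathcal H(O_c)$ is bounded, and $\mathcal R\mathbf X^0=\mathbf X$. The controller consists of the flap, the observer (6), and
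$$f=\mathcal K\mathcal R\hat{\mathbf X}.\tag{8}$$

Call its initial state *compatible* if $\mathbf X(0)\in\mathcal H(O_c)$ and $\mathbf e(0)\in\mathcal H(O_o)$. This can be arranged for every plant state from boundary traces recorded on $[-r_*,0]$. In the mode $\sin\eta y$, initialize the flap deflection and its history with a cutoff of
$$\big(w(\ell)+(w_x(\ell)+\eta w(\ell))(x-\ell)\big)e^{-\eta(x-\ell)},$$
and those of the observer with a cutoff of $1_{x>0}\,m_1xe^{-\eta x}$. Set both $Y$ components to zero. The trace inequality bounds $\mathbf X(0)$ and $\mathbf e(0)$ by the norm of the plant state.

**Theorem 3.** Consider (2)–(3) with $U>1$, $\rho\ne0$ and $\ell,L>0$, for an isolated panel or a periodic span. For every $\lambda>0$ there are bounded gains $\mathcal K,\mathcal L$ such that, for every compatible initial state, the closed loop has a unique solution and
$$\|w(t)\|_{H^2}+\|w_t(t)\|+\|p(t)\|_{L^2(\Omega)}+\|\mathbf X(t)\|_{\mathcal H}+\|\mathbf e(t)\|_{\mathcal H}\le Ce^{-\lambda t}\big(\|\mathbf X(0)\|_{\mathcal H}+\|\mathbf e(0)\|_{\mathcal H}\big).$$

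*Proof.* The closed loop is (7) together with
$$\dot{\mathbf X}=(\mathcal A_c+\mathcal B\mathcal K)\mathbf X+\mathcal B\mathcal K\mathcal R\mathbf e .$$
Use Theorems 1 and 2 with rate $\lambda+1$, and then Duhamel's formula. Lemma 1 bounds the pressure. ∎

## VI. Minimal Control Time

For a periodic span, the modes $\sin\eta_ny$, with $\eta_n=n\pi/L$, decouple. Let $M_n(T)\in[0,\infty]$ be the infimum of the constants $M$ with the following property: every state of norm one in mode $n$ has a trajectory satisfying
$$w(t)=0\ \text{ for all }t\ge T,\qquad \sup_{t\ge0}\big(\|w(t)\|_{H^2}+\|w_t(t)\|\big)\le M.$$
By (2), the pressure on the plate then also vanishes after time $T$.

**Theorem 4.** Consider (2)–(3) for a periodic span, with $U>1$ and $\rho\ne0$. Set
$$T^*=\frac{\ell}{U-1}+\frac{\ell}{U}.$$

1. If $T<\ell/(U-1)$, then $M_n(T)=\infty$ for every $n$.
2. If $\ell/(U-1)<T\le T^*$, then every $M_n(T)$ is finite, and
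$$\lim_{n\to\infty}\frac{\log M_n(T)}{\eta_n}=U(T^*-T).$$
3. If $T>T^*$, then $\sup_nM_n(T)<\infty$.

In particular, every finite-energy state can be brought to rest in any time $T>T^*$. For each $T<T^*$, some $C^\infty$ state cannot be brought to rest by a finite-energy trajectory.

The proof is in Appendices C–E.

**Remark 1.** The two terms have a physical interpretation. The slowest sound front crosses the chord in time $\ell/(U-1)$, so the leading edge must be quiet that long before $T$.

In a high mode, the leading edge feels a load through the harmonic weight $e^{-\eta x}\sin\eta y$. By the mean value property, a sound wave emitted there acts as if located at its center $x=Ut$, with strength about $e^{-U\eta t}$. The actuator has strength about $e^{-\ell\eta}$, so it can compete only after time $\ell/U$.

## VII. Conclusion and Future Work

Supersonic causality permits rapid boundary output-feedback stabilization of a hinged rectangular Kirchhoff plate without piston theory or modal truncation. For a periodic span, truncation underestimates the minimal control time by exactly $\ell/U$. We have not decided the endpoint $T=T^*$, finite-time control of the isolated panel, or the corresponding questions for shear-deformable plates.

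## Appendix A. Proof of Lemma 2

Write $O=(x_0,x_1)\times(0,L)$ and $\|f\|_\tau=\|e^{-\tau x}f\|$, with $\tau\ge1$. Suppose that $z(x_0)=z'(x_0)=z(x_1)=0$. Put $u=e^{-\tau x}z$ and
$$G=e^{-\tau x}(z''-\eta^2z)=u''+2\tau u'+(\tau^2-\eta^2)u .$$
Integration by parts gives
$$\|G\|^2=\|u''+(\tau^2-\eta^2)u\|^2+4\tau^2\|u'\|^2+2\tau|u'(x_1)|^2,$$
$$\eta^2\|u\|^2\le\tau^2\|u\|^2+\|G\|\,\|u\| .$$
With Poincaré's inequality, these imply
$$(\tau+\eta)\|z\|_\tau+\|z'\|_\tau\le C\|z''-\eta^2z\|_\tau .$$
Apply this to the sine coefficients of $\Delta W$, then to those of $W$, and sum:
$$I:=\|\nabla^2W\|_\tau+\tau\|\nabla W\|_\tau+\tau^2\|W\|_\tau\le C\|\Delta^2W\|_\tau .$$

Translation by $rv$ gains a factor $e^{-\tau cr}$ in the weighted norm. The proof of Lemma 1 therefore gives
$$\|q_sW\|_\tau\le C_s\tau^{-1}\|\nabla^2W\|_\tau+C_s\tau^{-1/2}\|e^{-\tau x}\partial_\nu W\|_{L^2(\Gamma_e)} .$$
The leading-edge trace is zero. Since $W_y$ has mean zero in $y$, the weighted side traces are bounded by $C\|W_{yy}\|_\tau$. The equation now gives $I\le C_{s,\mu}\tau^{-1/2}I$. For large $\tau$, this forces $W=0$. ∎

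## Appendix B. Proof of Lemma 3

The operator $A_0(W,Y)=(Y,-\Delta^2W)$ is skew-adjoint on $V(O)\times L^2(O)$ with the energy norm. We use two published results.

- The hinged rectangular plate is exactly controllable in this space by $L^2$ forces on any strip $(a,b)\times(0,L)$ [7].
- An exactly controllable group with bounded input operator admits bounded feedback with any prescribed decay rate [8].

Applying them to $A_0^*=-A_0$ and taking adjoints gives bounded injections of $Y|_{x<0}$ with any decay rate.

The plate part of $\mathcal A$ is $A_0-\rho/2$, plus the bounded term
$$\mathcal N\mathbf X=\big(0,\ \tfrac{\rho^2}4W-\rho\chi(UW_x+q[h]),\ 0\big).$$
Choose $\mathcal K_0$ or $\mathcal L_0$, involving only the plate components, so that the semigroup $S_0$ without $\mathcal N$ satisfies $\|S_0(t)\|\le Ce^{-\Lambda t}$. The history inherits this decay. Let $S$ be the semigroup with $\mathcal N$.

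We claim that $\mathcal NS(r)$ is compact for $r\ge r_*$. The terms $W$ and $W_x$ are compact by Rellich's theorem.

For $q_{\rm in}$, take the Fourier transform in $X$, using a series in $y$ for a periodic span. At lag $r'$, the piecewise derivative $\partial_i\partial_j\tilde h$ is multiplied by a function of modulus $|\langle\omega_i\omega_je^{-ir'\omega\cdot\xi}\rangle|$. Its $L^2(0,r_*)$ norm tends to zero as $|\xi|\to\infty$. Thus $q_{\rm in}$ is a norm limit of smoothing operators on a bounded domain, and is compact.

For $q_{\rm ed}$, the history at time $r\ge r_*$ is part of the solution. Bounded sets of initial states give bounded sets of $W$ in $C([0,r];H^2)\cap C^1([0,r];L^2)$. These are precompact in $C([0,r];H^{7/4})$. The trace theorem and Lemma 1 prove the claim.

Finally,
$$S(t)=S_0(t)+\Big(\int_0^{r_*}+\int_{r_*}^t\Big)S_0(t-r)\mathcal NS(r)\,dr .$$
The last integral is compact, as a strong integral of a strongly continuous family of compact operators [17, Theorem C.7]. The other terms have norm at most $Ce^{-\Lambda t}$. ∎

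## Appendix C. The Symbol of One Mode

### A. Transforms

Fix a mode and omit the factor $\sin\eta y$. Its $H^2$ norm is equivalent to $\|f\|_{2,\eta}=\|f''\|+\eta\|f'\|+\eta^2\|f\|$. Extend a state of norm one, by higher-order reflection and cutoff, to a state of norm at most $C$ supported in $0\le x\le2\ell$.

Let $s,K$ be the Laplace variables for $t,x$, and let hats now denote transforms. Set
$$Z=K^2-\eta^2,\qquad\sigma=s+UK,\qquad k_1^2=\eta^2+is,\qquad k_2^2=\eta^2-is.$$
Then $s^2+Z^2=(K^2-k_1^2)(K^2-k_2^2)$.

In the mean (1), we may replace $K\cos\theta+i\eta\sin\theta$ by $\sqrt Z\cos\theta$. This follows by rotation for imaginary $K$, and then by analyticity. A solution on $x>0$ with traces $a=w_x|_{x=0}$ and $b=(w_{xxx}-\eta^2w_x)|_{x=0}$ therefore satisfies
$$P\hat w=F+Z\hat a+\hat b,\qquad P=s^2+Z^2+\rho Q,\tag{C.1}$$
where
$$Q=\sigma+\Big\langle\frac{Z\cos^2\theta}{\sigma+\sqrt Z\cos\theta}\Big\rangle=\sigma\Big(1-\frac Z{\sigma^2}\Big)^{-1/2},$$
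$$F=\hat w_1+(s+\rho)\hat w_0-\rho\Big\langle\frac{Z\cos^2\theta}{\sigma+\sqrt Z\cos\theta}\int_{-r_*}^0e^{r(UK+\sqrt Z\cos\theta)}\hat h(r,K)\,dr\Big\rangle .$$

Both functions are holomorphic wherever $\sigma\notin[-\sqrt Z,\sqrt Z]$. Note that $|\operatorname{Re}\sqrt Z|\le|\operatorname{Re}K|$. If $\sigma$ has distance at least one from this segment, then
$$|Q|\le|s|+U|K|+|Z|,\qquad |F|\le C\Big(1+\frac{|s|+|Z|}{\eta^2}\Big)e^{C(\operatorname{Re}K)_-}.\tag{C.2}$$
In particular, (C.2) holds when $\operatorname{Re}K\ge0$ and $\operatorname{Re}s+c\operatorname{Re}K\ge1$.

### B. Sideways solutions

Let $\tau_1=\max(U,1/c,6|\rho|)$. Suppose that $\operatorname{Re}K\ge\tau_1$, that $\operatorname{Re}s+c\operatorname{Re}K\ge1$, and that $K$ has distance at least $\tau_1$ from $\pm k_1,\pm k_2$. Each factor $|Z\mp is|$ is then at least $\tau_1|K|$, and the larger is at least $\max(|Z|,|s|)$. By (C.2),
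$$|\rho Q|\le\tfrac12|s^2+Z^2|.\tag{C.3}$$

These conditions hold for $\operatorname{Re}K\ge\tau(s):=\eta+|s|^{1/2}+\tau_1+(\operatorname{Re}s)_-/c$. For numbers $a,b$, define
$$E_s(a,b)(x)=\frac1{2\pi i}\int_{\operatorname{Re}K=\tau(s)}e^{Kx}\,\frac{Za+b}{P}\,dK .$$
This function is entire in $s$ and vanishes for $x<0$. For $x>0$, it solves the transformed homogeneous equation with a hinged leading edge and traces $a,b$. Its piecewise second derivative has transform $K^2(Za+b)/P-a=O(|K|^{-2})$.

With $N_s(f)=\|f\|_{2,\eta}+|s|\,\|f\|$ on $(0,\ell)$, Plancherel's theorem and (C.3) give
$$N_s(E_s(a,b))\le C(\eta+|s|)^Ce^{\ell\tau(s)}(|a|+|b|).\tag{C.4}$$

### C. Two roots

Fix $\delta\in(0,1/4)$, $A\ge8U$ and $R>\max(1,4|\rho|)$. Constants may depend on these choices. Define the half-strips
$$\Sigma_\pm=\{\operatorname{Re}s<R,\ |\operatorname{Im}s\mp\eta^2|<R\}.$$

*Inner region.* Let $|s|\le A\eta$ and $|s+U\eta|\ge\delta\eta$, with $\eta$ large. For $|Z|\le2A\eta$, take $K=(\eta^2+Z)^{1/2}=\eta+O(1)$. Then $|\sigma|\ge\delta\eta/2$ and $Q=O(\eta)$. By Rouché's theorem, $P$ has exactly two zeros $Z_1,Z_2$ in this disc, and both satisfy $|Z_j|<3A\eta/2$.

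*Outer region.* Let $|s|\ge4U\eta$, with $|s|$ large. Continue $k_1,k_2$ from the right half-plane, where their real parts are positive, to the complements of $\Sigma_+,\Sigma_-$ respectively. For $s\notin\Sigma_+$ and $|Z-is|\le R/2$, take
$$K=k_1\big(1+(Z-is)/k_1^2\big)^{1/2}.$$
Then $U|K|\le|s|/2$, so $|Q|\le2|s|$. On the boundary circle, $|s^2+Z^2|\ge R|s|/2>|\rho Q|$. Hence there is one simple zero $Z_1(s)=is+O(1)$, with corresponding value $K_1(s)$. Likewise, $Z_2(s)=-is+O(1)$ and $K_2(s)$ are holomorphic off $\Sigma_-$. On the overlap of the regions, the two pairs of roots agree.

Let $Za_*+b_*$ interpolate $-F$ at the two roots:
$$a_*=-F[Z_1,Z_2],\qquad b_*=-Z_2a_*-F(s,K_2).\tag{C.5}$$
These expressions are symmetric in the roots. For large $\eta$, they are holomorphic outside $\Sigma_\pm$ and the disc $|s+U\eta|<\delta\eta$.

We have $\operatorname{Re}K_j>0$ if $|s|\le\eta^2/2$, and $|K_j|\le C|s|^{1/2}$ otherwise. Thus (C.2), with Cauchy's estimate in the inner region, gives
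$$|a_*|+|b_*|\le C(\eta+|s|)^Ce^{C|s|^{1/2}}.\tag{C.6}$$
For $s=i\eta^2+z\in\partial\Sigma_+$ with $|z|\le\eta^{7/4}$, we have $|Z_1-Z_2|\ge\eta^2$, $|K_1|\le C|z|^{1/2}$ and $\operatorname{Re}K_2>0$. Hence
$$|a_*(i\eta^2+z)|\le C\eta^{-2}e^{C|z|^{1/2}}.\tag{C.7}$$
The same bound holds at $-i\eta^2$, with the roots exchanged.

## Appendix D. Proof of Theorem 4: Upper Bounds

Let $T_0=T-\ell/c>0$ and $0<T_1<T_0$. Assume first that $\eta$ is large. We work with complex solutions and take real parts at the end.

### A. The half-line solution

Let $w^\flat$ solve the uncontrolled equation on $x>0$ with the extended state. By Lemma 1, Duhamel's formula and Gronwall's inequality, its energy norm is at most $Ce^{\lambda_0t}$, uniformly in $\eta$. Take $R>\lambda_0$.

For large real $s$, both $K_j$ have positive real part. Substituting them in (C.1) shows that the traces $a^\flat,b^\flat$ have transforms $a_*,b_*$.

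Consider the curve
$$\gamma:\quad\operatorname{Re}s'=-(U-2\delta)\eta-|\operatorname{Im}s'|^{3/4}.$$
It passes to the right of the excluded disc. Form $\Gamma$ by replacing its two short arcs inside $\Sigma_\pm$ with detours $\Gamma_\pm$ along $\partial\Sigma_\pm$. On the detours, $|s'\mp i\eta^2|\le C\eta^{3/2}$.

Pairing with Gevrey test functions and using (C.6) justifies the contour shift
$$(a^\flat,b^\flat)(t)=\frac1{2\pi i}\int_\Gamma e^{s't}(a_*,b_*)(s')\,ds'\qquad(t>0).$$
Let $a^\pm(t)$ be the contribution of $\Gamma_\pm$ to $a^\flat$.

### B. The corrected cutoff

Near $s=i\eta^2$, the traces must nearly satisfy $\hat b=-Z_2\hat a$, or they excite the growing solution $e^{K_2x}$. We preserve this relation with a differential operator in time.

Let $\Pi_+$ be the Taylor polynomial of $Z_2$ at $i\eta^2$ of degree $\lceil\eta\rceil$. Define $\Pi_-$ in the same way from $Z_1$ at $-i\eta^2$. Since $|Z_2|\le2\eta^2$ on $|s-i\eta^2|\le\eta^2/2$, Cauchy's estimates give, with $z=s-i\eta^2$,
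$$|\Pi_+-Z_2|\le Ce^{-\eta\log\eta/5}\quad(|z|\le\eta^{7/4}),\qquad|\Pi_+|\le C\eta^3(1+|z|)^{\eta+1}\quad(z\in\mathbb C).\tag{D.1}$$

Take a Gevrey function $\psi$ equal to $0$ for $t\le T_1$ and to $1$ for $t\ge T_0$. Set
$$d=\psi\,(a^\flat,b^\flat)-\Big(0,\ \sum_\pm[\Pi_\pm(\partial_t),\psi]\,a^\pm\Big).$$
The commutators are supported in $[T_1,T_0]$. Thus $d=0$ before $T_1$, and $d=(a^\flat,b^\flat)$ after $T_0$.

The Laplace transform $\Psi$ of $\psi'$ satisfies $|\Psi(z)|\le Ce^{-T_1\operatorname{Re}z-\kappa|z|^{3/4}}$ for $\operatorname{Re}z\ge0$. The transform of $\psi e^{s't}$ is $\Psi(s-s')/(s-s')$.

From now on let $\operatorname{Re}s=R+1$. By (C.5), the vector multiplying this kernel in the $\Gamma_+$ part of $\hat d(s)$ is
$$a_*(s')\big(1,-\Pi_+(s)\big)+\big(0,(\Pi_+-Z_2)(s')\,a_*(s')\big)-\big(0,F(s',K_2(s'))\big).$$
The last term is holomorphic between $\Gamma_+$ and $\gamma$, so its integral can be moved back to $\gamma$. Treat $\Gamma_-$ likewise. We obtain
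$$\hat d=\sum_\pm B_\pm\,(1,-\Pi_\pm)+d_0,\qquad B_\pm(s)=\frac1{2\pi i}\int_{\Gamma_\pm}\frac{\Psi(s-s')}{s-s'}a_*(s')\,ds'.$$
Using (C.6) on $\gamma$, and (C.7) and (D.1) on $\Gamma_\pm$, we find
$$|B_\pm(s)|\le C\eta^{-2}e^{-\kappa|s\mp i\eta^2|^{3/4}},\tag{D.2}$$
$$|d_0(s)|\le Ce^{-(U-3\delta)T_1\eta-\kappa|s|^{3/4}}+C\sum_\pm e^{-\eta\log\eta/6-\kappa|s\mp i\eta^2|^{3/4}}.\tag{D.3}$$

### C. Energy of the correction

Since $|s|^{1/2}\le\eta+|s\mp i\eta^2|^{1/2}$, estimates (C.4) and (D.3) give
$$\int N_s(E_sd_0)\,|ds|\le C\big(1+e^{(\ell-(U-4\delta)T_1)\eta}\big).\tag{D.4}$$
We show that the $B_+$ term contributes at most $C$. The $B_-$ term is symmetric. Write $s=i\eta^2+z$.

If $|z|>\eta^{7/4}$, then $\eta<|z|^{4/7}$. By (C.4) and (D.1), $N_s(E_s(1,-\Pi_+))\le\exp(C|z|^{4/7}\log|z|)$, which is absorbed by (D.2).

If $|z|\le\eta^{7/4}$, then (C.4) and (D.1) allow us to replace $\Pi_+$ by $Z_2$ with a bounded error. Here $|k_1|=|z|^{1/2}=o(\eta)$ and $k_2=\sqrt2\,\eta(1+o(1))$.

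Put $\tau'=|z|^{1/2}+\tau_1$. In the half-plane $\operatorname{Re}K\ge\tau'$, estimate (C.3) holds outside the disc $|K-k_2|<\tau_1$. By Rouché's theorem, the only zero of $P$ in this half-plane is the simple zero $K_2$. The numerator $Z-Z_2$ cancels it. We may therefore move the contour defining $E_s(1,-Z_2)$ to $\operatorname{Re}K=\tau'$.

On that line,
$$|K^2-k_2^2|\ge\kappa(|K|^2+\eta^2),\qquad |P|\ge\tfrac12|K|\,|K^2-k_2^2|,\qquad Z-Z_2=K^2-k_2^2+O(1).$$
Also, $K^2(Z-Z_2)-P=k_1^2(K^2-k_2^2)+O(|K|^2+\eta^2)$. Hence
$$\Big|\frac{Z-Z_2}P\Big|\le\frac C{|K|},\qquad\Big|\frac{K^2(Z-Z_2)}P-1\Big|\le\frac{C(1+|z|)}{|K|}.$$
Plancherel's theorem and interpolation give $N_s(E_s(1,-Z_2))\le C\eta^2e^{\ell|z|^{1/2}}$. The product of this bound with (D.2) has a bounded integral, as required.

### D. Support

Define
$$w^d(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=R+1}e^{st}E_s\hat d(s)\,ds .$$
It solves the homogeneous equation on $(0,\ell)$ with a hinged leading edge. On $[0,T]$, its energy norm is bounded by the right side of (D.4).

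For $\operatorname{Re}s\ge R+1$, we have $\|E_s\hat d\|\le C_\eta e^{-T_1\operatorname{Re}s+C|s|^{1/2}}$. Convolve in time with a Gevrey mollifier, which absorbs $e^{C|s|^{1/2}}$, move the contour to the right, and shrink the mollifier. This gives $w^d=0$ for $t<T_1$. Thus $w=w^\flat-w^d$ is a trajectory with the prescribed state.

Its traces $(a,b)=(a^\flat,b^\flat)-d$ are distributions supported in $[0,T_0]$. By (C.1), its time transform on $(0,\ell)$ is
$$\frac1{2\pi i}\int_{\operatorname{Re}K=\tau(s)}e^{Kx}\frac FP\,dK+E_s(\hat a,\hat b).$$
This is entire in $s$. By (C.2)–(C.4), its norm is at most
$$C_\eta\exp\big((T_0+\ell/c)(\operatorname{Re}s)_-+C|s|^{1/2}\big).$$
Mollifying and moving the contour to the left gives $w=0$ for $t\ge T$.

For the finitely many remaining $\eta$, let $\Gamma$ follow $\gamma$ at large heights and join it to the line $\operatorname{Re}s'=R$ by two horizontal segments. Only the outer-region continuation is needed. Take $d=\psi(a^\flat,b^\flat)$. Then $|\hat d|\le C_\eta e^{-\kappa|s|^{3/4}}$ on $\operatorname{Re}s=R+1$, so (C.4) and the same support argument apply.

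We have proved, for all $n$,
$$M_n(T)\le C\big(1+e^{(\ell-(U-4\delta)T_1)\eta_n}\big).$$
Since $\ell-UT_0=U(T^*-T)$, taking $\delta$ small and $T_1$ close to $T_0$ proves part 3 and the upper bound in part 2. For $T>T^*$, Parseval's identity lets us sum the modal trajectories. ∎

## Appendix E. Proof of Theorem 4: Lower Bounds

### A. The last sound front

**Claim 1.** A modal trajectory with state $(0,w_1,0)$ that vanishes for $t\ge T$ also vanishes where $x-ct<\ell-cT$.

*Proof.* Extend $w$ by zero to a compactly supported function of $(t,x)$. Put $\alpha=x-ct$ and $\beta=(U+1)t-x$, so that $\alpha+\beta=2t$. The pressure is $p=\rho\,G*D^2w$, where
$$G=\big\langle\delta(x-t(U+\cos\theta))e^{-i\eta t\sin\theta}\big\rangle1_{t>0}=\frac{\cos(\eta\sqrt{\alpha\beta})}{\pi\sqrt{\alpha\beta}}\,1_{\alpha,\beta>0}.$$
By (2) and causality, $p=0$ for $t>T$, $x<\ell$.

Suppose that $\alpha_0=\min_{\operatorname{supp}w}\alpha<\ell-cT$. Choose $\varepsilon>0$ with $\alpha_0+\varepsilon+c(T+\varepsilon)<\ell$. For a test function $\varphi$ supported in $\alpha<\alpha_0+\varepsilon$, put $p_\varphi(\beta)=\int p\,\varphi\,d\alpha$.

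On the support of $w$, we have $\beta\le\beta_1:=2T-\alpha_0$. Hence $p_\varphi$ is real analytic for $\beta>\beta_1$.

For $\beta_1+\varepsilon/2<\beta<\beta_1+\varepsilon$, the points with $\alpha_0-\varepsilon/2<\alpha<\alpha_0+\varepsilon$ satisfy $t>T$ and $x<\ell$. Moreover, $p=0$ for $\alpha<\alpha_0$. Thus $p_\varphi$ vanishes on this interval, and so for all $\beta>\beta_1$. It also vanishes for very negative $\beta$. Its Laplace transform is therefore entire.

The Laplace transform of $G$ in $\beta$ is $(\pi\xi\alpha)^{-1/2}e^{-\eta^2\alpha/(4\xi)}$ for $\operatorname{Re}\xi>0$. So the transform of $p_\varphi$ is $\xi^{-1/2}$ times a function holomorphic in $\mathbb C\setminus\{0\}$. Continuation around the origin changes its sign, and it must be zero.

Thus $G*D^2w=0$ for $\alpha<\alpha_0+\varepsilon$. The convolution inverse of $G$ is $(D^2-\partial_x^2+\eta^2)G$, which is supported in $\alpha,\beta\ge0$. Hence $D^2w=0$ in the same half-plane. Since $D\alpha=1$ and $w=0$ for $\alpha<\alpha_0$, we get $w=0$ for $\alpha<\alpha_0+\varepsilon$. This contradicts the definition of $\alpha_0$. ∎

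If $T<\ell/c$, the claim forces $w_1=0$ on $(0,\ell-cT)$. This proves part 1.

### B. A residue at $s=-U\eta$

Let $T_0=T-\ell/c>0$. By prescribing the five moments $\int x^je^{-x}g_0\,dx$, $0\le j\le4$, choose $g_0\in C_c^\infty(0,\infty)$ such that
$$\hat g_0(\sqrt{1+\xi})=\xi^2+O(\xi^5).$$
For large $\eta$, take the state $(0,\eta g_0(\eta x),0)$. Its norm is $C\eta^{1/2}$. In the inner region,
$$F=\eta^{-4}Z^2+O(\eta^{-10}|Z|^5).$$

The identity $P[Z_1,Z_2]=0$ gives $Z_1+Z_2=-\rho Q[Z_1,Z_2]$. Differentiating $Q$, with $K=(\eta^2+Z)^{1/2}$, gives
$$\frac{dQ}{dZ}=\frac U{2\eta}+\frac1{2(s+U\eta)}+O(\eta^{-2})\qquad(|Z|\le2A\eta).$$
Consequently,
$$a_*(s)=\frac{\rho}{2\eta^4}\Big(\frac U\eta+\frac1{s+U\eta}\Big)+O(\eta^{-6}).$$
For fixed $\varepsilon\in(\delta,1/4)$, it follows that
$$\oint_{|s+U\eta|=\varepsilon\eta}a_*\,ds=\pi i\rho\,\eta^{-4}+O(\eta^{-5}).\tag{E.1}$$

### C. Comparison with a trajectory that comes to rest

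Suppose that a trajectory from this state vanishes after $T$ and has energy norm at most $M$, where $M\ge1$. By Claim 1, its slope $a=w_x(\cdot,0)$ is supported in $[0,T_0]$. Thus $\hat a$ is entire, and $|\hat a(s)|\le CMe^{T_0(\operatorname{Re}s)_-}$.

Fix a small $\varepsilon>0$. Let $\zeta(x)$ be smooth, equal to one on $[0,\ell-\varepsilon]$ and zero near $\ell$. The function $\zeta w$ solves the half-line problem with the same state and with the force
$$[(\partial_x^2-\eta^2)^2,\zeta]w+\rho U\zeta'w+\rho\big(q[\zeta w]-\zeta q[w]\big).$$
By causality, this force is supported in $x\ge\ell-\varepsilon$, $0\le t\le T+x/c$. For imaginary $s$ and $K=\eta+O(1)$, Lemma 1 and integration by parts bound its transform by $CM\eta^Ce^{-(\ell-\varepsilon)\eta}$.

Take the divided difference of (C.1), with this force added, at $Z_1,Z_2$. The left side and $\hat b$ drop out. Cauchy's estimate then gives
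$$|\hat a(s)-a_*(s)|\le CM\eta^Ce^{-(\ell-\varepsilon)\eta}\qquad(s\in i[-A\eta,A\eta]).\tag{E.2}$$

Consider $H(z)=e^{\eta T_0z}(\hat a-a_*)(\eta z)$ on the fixed domain
$$\{\operatorname{Re}z<0,\ |z|<A,\ |z+U|>\delta\}.$$
It is holomorphic, is bounded by $CM\eta^C$, and obeys the bound (E.2) on the imaginary segment.

As $A\to\infty$ and $\delta\to0$, the harmonic measure of that segment tends to one, uniformly on the circle $|z+U|=\varepsilon$. Choose $A$ and $\delta$ so that it is at least $1-\varepsilon$ there. The two-constants theorem gives, for $|s+U\eta|=\varepsilon\eta$,
$$|\hat a(s)-a_*(s)|\le CM\eta^C\exp\big(\eta\,[\,T_0(U+\varepsilon)-(1-\varepsilon)(\ell-\varepsilon)\,]\big).$$

The entire function $\hat a$ has zero integral around this circle. Comparison with (E.1), where $\rho\ne0$, yields
$$M\ge\kappa\,\eta^{-C}\exp\big(\eta\,[(1-\varepsilon)(\ell-\varepsilon)-T_0(U+\varepsilon)]\big).\tag{E.3}$$
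Letting $\eta\to\infty$ and then $\varepsilon\to0$ proves the lower bound in part 2 for $T<T^*$. At $T=T^*$ it is immediate, since $M_n(T)\ge\kappa$.

Finally, take $w_0=0$, $h=0$ and the $C^\infty$ velocity
$$w_1=\sum_{n\ge n_0}e^{-\sqrt{\eta_n}}\,\eta_n\,g_0(\eta_nx)\sin\eta_ny,$$
with $n_0$ large. Suppose that it could be brought to rest in a time $T<T^*$. After increasing $T$ if necessary, we may assume $T>\ell/c$. The modes of that trajectory have uniformly bounded energy, so (E.3) would hold with $M=Ce^{\sqrt{\eta_n}}$ for all large $n$. This is impossible when $\varepsilon$ is small. ∎

## References

[1] X. Huang and J. Wang, "Rapid boundary stabilization of two-dimensional elastic plates with in-domain aeroelastic instabilities," arXiv:2602.10567, 2026.

[2] I. Chueshov, E. H. Dowell, I. Lasiecka, and J. T. Webster, "Nonlinear elastic plate in a flow of gas: recent results and conjectures," *Appl. Math. Optim.*, vol. 73, 2016.

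[3] I. Chueshov, I. Lasiecka, and J. T. Webster, "Evolution semigroups in supersonic flow-plate interactions," *J. Differential Equations*, vol. 254, 2013.

[4] I. Chueshov, I. Lasiecka, and J. T. Webster, "Attractors for delayed, nonrotational von Karman plates with applications to flow-structure interactions without any damping," *Comm. Partial Differential Equations*, vol. 39, 2014.

[5] I. Lasiecka and J. T. Webster, "Feedback stabilization of a fluttering panel in an inviscid subsonic potential flow," *SIAM J. Math. Anal.*, vol. 48, 2016.

[6] A. Balakrishna, I. Lasiecka, and J. T. Webster, "Strong stabilization of a 3D potential flow via a weakly damped von Karman plate," arXiv:2112.12208, 2021.

[7] A. Haraux, "Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire," *J. Math. Pures Appl.*, vol. 68, 1989.

[8] M. Slemrod, "A note on complete controllability and stabilizability for linear control systems in Hilbert space," *SIAM J. Control*, vol. 12, 1974.

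[9] F. W. Chaves-Silva, X. Zhang, and E. Zuazua, "Controllability of evolution equations with memory," *SIAM J. Control Optim.*, vol. 55, 2017.

[10] D. L. Russell, "A unified boundary controllability theory for hyperbolic and parabolic partial differential equations," *Stud. Appl. Math.*, vol. 52, 1973.

[11] R. Triggiani, "On the stabilizability problem in Banach space," *J. Math. Anal. Appl.*, vol. 52, 1975.

[12] A. L. Bukhgeim and M. V. Klibanov, "Global uniqueness of a class of multidimensional inverse problems," *Soviet Math. Dokl.*, vol. 24, 1981.

[13] A. L. Bukhgeim and G. Uhlmann, "Recovering a potential from partial Cauchy data," *Comm. Partial Differential Equations*, vol. 27, 2002.

[14] A. H. Flax, "Reverse-flow and variational theorems for lifting surfaces in nonstationary compressible flow," *J. Aeronaut. Sci.*, vol. 20, 1953.

[15] W. Littman and L. Markus, "Exact boundary controllability of a hybrid system of elasticity," *Arch. Rational Mech. Anal.*, vol. 103, 1988.

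[16] B. Allibert, "Analytic controllability of the wave equation over a cylinder," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[17] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.
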